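\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[left=3cm]{geometry}

\providecommand{\keywords}[1]{\textbf{Keywords:} #1}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}

\title{Kaminsky Type Functional Equations and Level Sets of Survival Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mulinacci and Ricci (2025) study survival functions whose residual versions are time dependent distortions of the original one. They prove that the resulting univariate, strong bivariate and weak bivariate functional equations are equivalent to the pseudo lack-of-memory equations of Ricci (2024). We give one short proof of the three equivalences, valid in any dimension for continuous and strictly positive survival functions, a class that covers the original setting. Each equation forces the admissible shifts to preserve equality of survival probabilities, and two applications of this fact give the pseudo equation. The equivalence is thus obtained without solving any functional equation. The formulas for the distortions and the closed form of the strong bivariate solutions are then derived from it.
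\end{abstract}

\keywords{Lack-of-Memory Properties; Functional Equations; Residual Lifetimes; Level Sets}

\section{Introduction}

In Kaminsky (1983), the Gompertz law is characterized by the equation $\bar F(x+t)/\bar F(t)=\bar F(x)^{\phi(t)}$, which reduces to the lack-of-memory property when $\phi=1$. In Marshall and Olkin (2015), the same modification is applied to the strong and weak bivariate lack-of-memory properties of Marshall and Olkin (1967). In Mulinacci and Ricci (2025), powers are replaced by arbitrary distortions, which leads to
\begin{align}
\frac{\bar F(x+t)}{\bar F(t)}&=d_t\left(\bar F(x)\right), && x,t\geq 0,\label{uni}\\
\frac{\bar F(x+s,y+t)}{\bar F(s,t)}&=d_{s,t}\left(\bar F(x,y)\right), && x,y,s,t\geq 0,\label{strong}\\
\frac{\bar F(x+t,y+t)}{\bar F(t,t)}&=d_t\left(\bar F(x,y)\right), && x,y,t\geq 0.\label{weak}
\end{align}
Here $d_t$ and $d_{s,t}$ are strictly increasing bijections of $[0,1]$, and $d_0$ and $d_{0,0}$ are the identity.

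A different generalization appears in Ricci (2024). Given a strictly increasing bijection $h$ of $[0,1]$, the ordinary product is replaced by the {\it pseudo product} $u\otimes_h w=h\left(h^{-1}(u)h^{-1}(w)\right)$, which gives the {\it pseudo lack-of-memory} equations
\begin{align}
\bar F(x+t)&=\bar F(x)\otimes_h\bar F(t), && x,t\geq 0,\label{puni}\\
\bar F(x+s,y+t)&=\bar F(x,y)\otimes_h\bar F(s,t), && x,y,s,t\geq 0,\label{pstrong}\\
\bar F(x+t,y+t)&=\bar F(x,y)\otimes_h\bar F(t,t), && x,y,t\geq 0.\label{pweak}
\end{align}

The main result of Mulinacci and Ricci (2025), stated for continuous lifetimes with support $(0,+\infty)$, is that (\ref{uni}), (\ref{strong}) and (\ref{weak}) hold for some distortions if and only if, respectively, (\ref{puni}), (\ref{pstrong}) and (\ref{pweak}) hold for some $h$. They also identify the distortions and solve (\ref{strong}) explicitly.

Their proofs, which they adapt from Marshall and Olkin (2015), treat the cases separately. In the strong case, four specializations of (\ref{strong}) give two expressions for $\bar F$ in terms of its marginals. A comparison of these expressions and a change of variable produce Cauchy's equation, its solution gives a closed form for $\bar F$, and (\ref{pstrong}) is checked on that closed form. In the weak case, one implication is proved by computing $d_t$ on the diagonal. For the other, the description of the solutions of (\ref{pweak}) in Ricci (2024) is used to normalize $h$.
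\vskip 0.3cm

In this paper we prove the three equivalences at once, for continuous and strictly positive survival functions. The equations (\ref{uni})--(\ref{weak}) all imply that, in an expression $\bar F(\bx+\bs)$ with $\bs$ an admissible shift, the point $\bx$ may be replaced by any point at which $\bar F$ has the same value. We move first $\bx$ and then $\bs$ to a fixed half-line. There the problem is one-dimensional, and the pseudo equation holds by the very definition of $h$. The equivalence needs neither Cauchy's equation nor a description of the solutions. Cauchy's equation enters only afterwards, for the closed form in the strong case, and we include its short solution.

The ingredients are classical. Replacing a point by an equivalent one on the diagonal is the definition of a mean in Chisini (1929); see Marichal (2010). The passage from translation invariant indifference classes to a linear index is familiar in utility theory; see Blackwell and Girshick (1954) and Neuefeind and Trockel (1995). Level curves of survival functions underlie the approach to bivariate aging of Bassan and Spizzichino (2005). In the weak case our second replacement is vacuous, and the first is the diagonal argument of Mulinacci and Ricci (2025) expressed through level sets. What we add is that repeating this one step settles the strong case, and that the same computation provides the normalized $h$ and the distortions in every case.

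Section \ref{prelim} sets out the assumptions. Section \ref{main} contains the general equivalence, followed by its three special cases, and Section \ref{conclusion} closes the paper.

\section{Preliminaries and notation}\label{prelim}

A {\it generator} is a strictly increasing bijection of $[0,1]$. Throughout, $\bar F:[0,\infty)^n\to[0,1]$ is the joint survival function of $n$ positive random variables. Thus $\bar F(\mathbf 0)=1$, and $\bar F$ is non-increasing in each argument and tends to $0$ when any argument tends to infinity. We always assume that $\bar F$ is {\it continuous and strictly positive}.

This covers the setting of Mulinacci and Ricci (2025). Continuity of $\bar F$ follows from that of its marginals. By monotonicity, $\bar F$ is strictly positive as soon as $D(t)=\bar F(t,\dots,t)>0$ for all $t$. This is needed for the quotients in (\ref{uni})--(\ref{weak}) to be defined. It is also implied by each of (\ref{puni})--(\ref{pweak}), because $D$ is positive near $0$ and $D(2t)=D(t)\otimes_h D(t)$ is positive whenever $D(t)$ is.
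\smallskip

We fix a non-zero vector $\bv\in[0,\infty)^n$ and a set $S\subseteq[0,\infty)^n$ of {\it shifts} containing the half-line $\{t\bv:t\geq 0\}$, and we put
$$\bar H(t)=\bar F(t\bv),\quad t\geq 0.$$
The function $\bar H$ is continuous, non-increasing and positive, with $\bar H(0)=1$ and limit $0$ at infinity. Its range is therefore $(0,1]$, so {\it every value of $\bar F$ is attained on the half-line}. The three cases of the Introduction correspond to the following choices.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Case & Equations & $\bv$ & $S$ & $\bar H(t)$\\
\hline
univariate & (\ref{uni}), (\ref{puni}) & $1$ & $[0,\infty)$ & $\bar F(t)$\\
strong & (\ref{strong}), (\ref{pstrong}) & $(1,0)$ & $[0,\infty)^2$ & $\bar F(t,0)$\\
weak & (\ref{weak}), (\ref{pweak}) & $(1,1)$ & $\{(t,t):t\geq 0\}$ & $\bar F(t,t)$\\
\hline
\end{tabular}
\end{center}

\section{Kaminsky type equations and level sets}\label{main}

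\subsection{The general equivalence}

\begin{proposition}\label{general}
Let $\bar F$ be a continuous and strictly positive survival function, and let $\bv$, $S$ and $\bar H$ be as in Section \ref{prelim}. The following are equivalent, where $\bx,\bx'$ range over $[0,\infty)^n$ and $\bs$ over $S$.
\begin{enumerate}
\item[(a)] There are generators $d_\bs$, with $d_{\mathbf 0}$ the identity, such that $\bar F(\bx+\bs)/\bar F(\bs)=d_\bs\left(\bar F(\bx)\right)$.
\item[(b)] $\bar F(\bx)=\bar F(\bx')$ implies $\bar F(\bx+\bs)=\bar F(\bx'+\bs)$.
\item[(c)] There is a generator $h$ such that $\bar F(\bx+\bs)=\bar F(\bx)\otimes_h\bar F(\bs)$.
\end{enumerate}
When they hold, $\bar H$ is strictly decreasing, (c) holds with $h(u)=\bar H(-\ln u)$, $h(0)=0$, and the distortions in (a) are necessarily
\begin{equation}\label{dist}
d_\bs(u)=\frac{h\left(e^{-t}h^{-1}(u)\right)}{h\left(e^{-t}\right)}=\frac{\bar H\left(t+\bar H^{-1}(u)\right)}{\bar H(t)},\quad u\in(0,1],
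\end{equation}
where $t=\bar H^{-1}\left(\bar F(\bs)\right)$.
\end{proposition}

\begin{proof}
If (c) holds, then (a) holds with $d_\bs(u)=\left(u\otimes_h\bar F(\bs)\right)/\bar F(\bs)$, which increases continuously and strictly from $0$ to $1$. Clearly (a) implies (b).

Assume (b). If $\bar H(r)=\bar H(r')$ with $r<r'$, the shifts $t\bv$ give $\bar H(r+t)=\bar H(r'+t)$ for all $t\geq 0$. Then $\bar H$ is periodic on $[r,\infty)$, which is impossible for a positive function tending to $0$. So $\bar H$ is strictly decreasing and $h(u)=\bar H(-\ln u)$ is a generator.

Given $\bx$ and $\bs$, choose $r,t\geq 0$ with $\bar F(\bx)=\bar F(r\bv)$ and $\bar F(\bs)=\bar F(t\bv)$. Applying (b) first with the shift $\bs$ and then with the shift $r\bv$, we get
\begin{equation}\label{chain}
\bar F(\bx+\bs)=\bar F(r\bv+\bs)=\bar F(r\bv+t\bv)=h\left(e^{-r}e^{-t}\right)=\bar F(\bx)\otimes_h\bar F(\bs),
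\end{equation}
which is (c).

Finally, $\bar F$ takes every value in $(0,1]$, so (a) determines $d_\bs$. Hence $d_\bs$ is the function in the first line of the proof, for the $h$ just constructed, and this is (\ref{dist}).
\end{proof}

\begin{remark}
The step from (a) to (b) uses no property of $d_\bs$. So, if the equation in (a) holds with arbitrary functions $d_\bs$, these are automatically given by (\ref{dist}) on $(0,1]$. Also, all generators $g$ satisfying (c) define the same pseudo product, since (c) on the half-line reads $\bar H(r)\otimes_g\bar H(t)=\bar H(r+t)$.
\end{remark}

With the three choices in the table, Proposition \ref{general} gives the three equivalences. It remains to write out the explicit statements that accompany them in Mulinacci and Ricci (2025).

\subsection{The univariate equation}

For $n=1$ we have $\bar H=\bar F$, and (b) is trivial when $\bar F$ is strictly decreasing. Therefore the continuous and strictly positive solutions of (\ref{uni}), and those of (\ref{puni}), are exactly the strictly decreasing ones. For these,
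$$h(u)=\bar F(-\ln u),\qquad d_t(u)=\frac{\bar F\left(t+\bar F^{-1}(u)\right)}{\bar F(t)},\quad u\in(0,1].$$
This is the content of Subsection 3.1 of Mulinacci and Ricci (2025).

\subsection{The strong bivariate equation}

The next statement contains Proposition 3.1 and Remark 3.2 of Mulinacci and Ricci (2025). The distributions that appear in it are studied in Genest and Kolev (2021).

\begin{proposition}\label{prop_strong}
A continuous and strictly positive bivariate survival function $\bar F$ satisfies (\ref{strong}) for some distortions if and only if it satisfies (\ref{pstrong}) for some generator, and if and only if
\begin{equation}\label{closed}
\bar F(x,y)=\bar H(x+ay),\quad x,y\geq 0,
\end{equation}
for a convex survival function $\bar H$ and a constant $a>0$. In this case one can take $h(u)=\bar H(-\ln u)$, and
\begin{equation}\label{dst}
d_{s,t}(u)=\frac{\bar H\left(s+at+\bar H^{-1}(u)\right)}{\bar H(s+at)},\quad u\in(0,1].
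\end{equation}
\end{proposition}

\begin{proof}
The first equivalence is Proposition \ref{general} with $\bv=(1,0)$ and $S=[0,\infty)^2$.

If (\ref{closed}) holds, then $\bar H=\bar F(\cdot,0)$ is convex, positive and tends to $0$, so it is strictly decreasing. Two points then have the same value of $\bar F$ exactly when they have the same value of $x+ay$. This gives (b), and (\ref{dist}) becomes (\ref{dst}).

Conversely, assume (b). By (\ref{chain}), $L=\bar H^{-1}\circ\bar F$ is additive on $[0,\infty)^2$. Since $L(x,0)=x$, we have $L(x,y)=x+\varphi(y)$, with $\varphi=L(0,\cdot)$ additive and non-decreasing. We apply the classical argument for Cauchy's equation (see Acz\'el, 1966). Let $a=\varphi(1)$. For an integer $m\geq 1$ and $k=\lfloor my\rfloor$, both $m\varphi(y)=\varphi(my)$ and $may$ lie in $[ka,(k+1)a]$. Letting $m\to\infty$ gives $\varphi(y)=ay$, and so $\bar F(x,y)=\bar H(x+ay)$. Here $a>0$, because $\bar F(0,y)\to 0$ as $y\to\infty$.

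Lastly, if $(X,Y)$ has survival function $\bar F$, then for $x\geq 0$ and $\delta>0$
$$\bar H(x)-2\bar H(x+\delta)+\bar H(x+2\delta)=\mathbb P\left(x<X\leq x+\delta,\ Y\leq\delta/a\right)\geq 0.$$
Being continuous and midpoint convex, $\bar H$ is convex.
\end{proof}

\subsection{The weak bivariate equation}

The last statement is Proposition 3.2 of Mulinacci and Ricci (2025).

\begin{proposition}\label{prop_weak}
A continuous and strictly positive bivariate survival function $\bar F$ satisfies (\ref{weak}) for some distortions if and only if it satisfies (\ref{pweak}) for some generator. In this case $\bar H(t)=\bar F(t,t)$ is strictly decreasing, the generator can be chosen so that $h\left(e^{-t}\right)=\bar H(t)$, and
$$d_t(u)=\frac{h\left(e^{-t}h^{-1}(u)\right)}{h\left(e^{-t}\right)}=\frac{\bar H\left(t+\bar H^{-1}(u)\right)}{\bar H(t)},\quad u\in(0,1].$$
\end{proposition}

\begin{proof}
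This is Proposition \ref{general} with $\bv=(1,1)$ and $S$ the diagonal, since $\bar H^{-1}\left(\bar F(t,t)\right)=t$.
\end{proof}

\begin{remark}
With $h$ as in Proposition \ref{prop_weak}, put $\bar G=h^{-1}\circ\bar F$. Then (\ref{pweak}) reads $\bar G(x+t,y+t)=e^{-t}\bar G(x,y)$. Consequently
$$\bar F(x,y)=\begin{cases}h\left(e^{-y}\bar G(x-y,0)\right),& x\geq y,\\ h\left(e^{-x}\bar G(0,y-x)\right),& x<y,\end{cases}
\qquad\quad
\frac{\bar F(x+t,y+t)}{\bar F(t,t)}=\frac{h\left(e^{-t}\bar G(x,y)\right)}{h\left(e^{-t}\right)}.$$
The first formula is the representation of Ricci (2024), which is here a consequence of the proof and is not used in it. The second is Remark 3.3 of Mulinacci and Ricci (2025). We do not claim that $\bar G$ is itself a bivariate survival function; compare Example 3.3.1 in Ricci (2024).
\end{remark}

\section{Conclusions}\label{conclusion}

For continuous and strictly positive survival functions, the Kaminsky type equations and the pseudo lack-of-memory equations express one property: the admissible shifts preserve equality of survival probabilities. The identity (\ref{chain}) proves this in any dimension and for any set of shifts containing a half-line from the origin. The univariate, strong and weak results of Mulinacci and Ricci (2025) correspond to three choices of that set. We have not addressed the separate question of which functions of the weak form are survival functions, for which we refer to Ricci (2024).

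\begin{thebibliography}{99}
\bibitem{A} J. Acz\'el. ``Lectures on Functional Equations and Their Applications''. Academic Press (1966).
\bibitem{BS} B. Bassan, F. Spizzichino. ``Relations among univariate aging, bivariate aging and dependence for exchangeable lifetimes''. In: Journal of Multivariate Analysis (2005), Volume 93, pp. 313--339.
\bibitem{BG} D. Blackwell, M.A. Girshick. ``Theory of Games and Statistical Decisions''. Wiley (1954).
\bibitem{C} O. Chisini. ``Sul concetto di media''. In: Periodico di Matematiche (1929), Volume 9, pp. 106--116.
\bibitem{GK} C. Genest, N. Kolev. ``A law of uniform seniority for dependent lives''. In: Scandinavian Actuarial Journal (2021), Issue 8, pp. 726--743.
\bibitem{K} K.S. Kaminsky. ``An aging property of the Gompertz survival function and a discrete analog''. Tech. Rep., Department of Mathematical Statistics, University of Ume\aa\ (1983).
\bibitem{Ma} J.-L. Marichal. ``Solving Chisini's functional equation''. In: Aequationes Mathematicae (2010), Volume 79, pp. 237--260.
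\bibitem{MO} A.W. Marshall, I. Olkin. ``A multivariate exponential distribution''. In: Journal of the American Statistical Association (1967), Volume 62, pp. 30--44.
\bibitem{MO2} A.W. Marshall, I. Olkin. ``A bivariate Gompertz--Makeham life distribution''. In: Journal of Multivariate Analysis (2015), Volume 139, pp. 219--226.
\bibitem{MR} S. Mulinacci, M. Ricci. ``Kaminsky Type Functional Equations and Bivariate Residual Lifetimes Distributions''. arXiv:2508.05079 (2025).
\bibitem{NT} W. Neuefeind, W. Trockel. ``Continuous linear representability of binary relations''. In: Economic Theory (1995), Volume 6, pp. 351--356.
\bibitem{R} M. Ricci. ``A Generalization of Bivariate Lack-of-Memory Properties''. arXiv:2401.11457 (2024).
\end{thebibliography}

\end{document}
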